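\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Joint Secrecy Inner Bound for the
$K$-Transmitter Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the joint secrecy
achievable rate region of Chen, Koyluoglu and Vinck for the
$K$-transmitter memoryless multiple access channel with an eavesdropper
and finite alphabets. The proof has two ingredients. One is a bound on
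the conditional entropy of a random codeword index, whose two extreme
cases give reliability and secrecy. The other is a brief induction that
chooses the randomization rates one at a time. No typical sets, coding
theorems or polyhedral theory are used. The same argument shows that the
total leakage, and not only its rate, tends to zero.
\end{abstract}

\section{Introduction}
The capacity region of the multiple access channel (MAC) is due to
Ahlswede \cite{Ahlswede} and Liao \cite{Liao}. Tekin and Yener \cite{TY}
added an eavesdropper to this model, in the manner of Wyner \cite{Wyner}
and Csisz\'ar and K\"orner \cite{CK}. For the discrete memoryless channel
with $K$ transmitters, Chen, Koyluoglu and Vinck
\cite[Theorem~7]{CKV} obtained a region that is achievable with a
vanishing joint leakage rate.

A proof of their theorem has three tasks: to show reliability, to show
secrecy, and to find randomization rates that allow both. In \cite{CKV},
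the first is taken from the MAC coding theorem. The second rests on an
extension of a typicality lemma of Chia and El Gamal \cite{CE}. The third
uses structural results on Fourier-Motzkin elimination and five lemmas on
rearranging lists of sets. Later, Hayashi and Chen \cite{HC} obtained the
region under strong secrecy; for two transmitters see also
\cite{YA,FBS,HBN}. Chou \cite{Chou} treated quantum channels by combining
distributed hashing, source coding and an elimination based on
submodularity. Xu, Wong and Caire \cite{XWC} proved an extension with
open messages, using a $K$-user resolvability theorem and an inductive
Fourier-Motzkin elimination. The most direct route that we can assemble
from the literature still needs three separate theorems: MAC coding, MAC
resolvability, and the sandwich theorem of Frank \cite{Frank}.

In this paper, we carry out all three tasks from first principles, with
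two simplifications. First, reliability and secrecy come from the same
estimate (Lemma~\ref{lem:entropy}). Bayes' rule and Jensen's inequality
bound the entropy of the transmitted index, given any channel output, by
the expected logarithm of a sum with one term for each set of
transmitters. The empty set dominates at the legitimate receiver, and the
full set dominates at the eavesdropper. Thus no separate decoding
analysis is needed, and no passage from variational distance to leakage.
Second, we find the randomization rates by an induction over
\emph{pairs} of sets (Lemma~\ref{lem:sandwich}). With this induction
hypothesis, fixing one more rate takes a single chain of three
inequalities, and no system of inequalities has to be generated or pruned.

The random code is that of \cite{CKV}, and several devices are borrowed.
Averaging the unsent codewords by Jensen's inequality was used for
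resolvability by Hou and Kramer \cite{HK}, and for decoding by Yassaee,
Aref and Gohari \cite{YAG}. Fractional moments were used to bound leakage
by Hayashi \cite{Hayashi}. For bounding the error probability by the
equivocation, see Feder and Merhav \cite{FM}. The statement of
Lemma~\ref{lem:sandwich} is the real-valued case of Frank's theorem. Our
proof of it combines the usual union--intersection inequality with the
one-coordinate extension familiar from the Hahn-Banach theorem. A
reduction to fewer transmitters, which we use in a degenerate case, also
occurs in \cite{XWC}. None of these results is assumed below.

Section~\ref{sec:prelim} fixes the model and proves the lemma on set
functions. Section~\ref{sec:entropy} proves the entropy bound, and
Section~\ref{sec:region} derives the region. A standard property of
mutual information is verified in Appendix~\ref{app:b}.

\section{Preliminaries}\label{sec:prelim}
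All alphabets, including auxiliary ones, are finite. Logarithms are
natural and rates are in nats. Let $\cK=[1:K]$. For $\cJ\subseteq\cK$ we
write $\cJ^c=\cK\setminus\cJ$, $V_\cJ=(V_j)_{j\in\cJ}$ for random
variables, and $r(\cJ)=\sum_{j\in\cJ}r_j$ for a vector
$r\in\mathbb{R}^K$.

The channel $p(y,z|x_1,\ldots,x_K)$ is memoryless. The legitimate
receiver observes $Y^n$ and the eavesdropper observes $Z^n$. A code of
length $n$ and rate $R=(R_1,\ldots,R_K)$ has
\begin{itemize}
\item independent messages $M_i$, uniform on
$[1:\lceil e^{nR_i}\rceil]$;
\item for each $i\in\cK$, an encoder that maps $M_i$ to $X_i^n$ using
private randomness;
\item a decoder that maps $Y^n$ to an estimate $\hat M_\cK$.
\end{itemize}
We ask for a sequence of codes with
\begin{equation}\label{eq:goal}
P_e=\Pr\{\hat M_\cK\ne M_\cK\}\to0,\qquad I(M_\cK;Z^n)\to0.
\end{equation}
This implies the joint secrecy constraint $\frac1nI(M_\cK;Z^n)\to0$ of
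\cite{CKV}. As usual, a rate tuple is \emph{achievable} if it lies in the
closure of the set of rates for which such codes exist. (The closure is
implicit in \cite{CKV}. It is needed even for one transmitter and no
eavesdropper, at a rate equal to capacity.)

A real function $f$ on the subsets of $\cK$ is \emph{submodular} if
\[
f(\cA\cup\cB)+f(\cA\cap\cB)\le f(\cA)+f(\cB)
\]
for all $\cA,\cB$, and \emph{supermodular} if $-f$ is submodular. Adding
a function of the form $\cJ\mapsto r(\cJ)$ preserves both properties.

\begin{lemma}\label{lem:sandwich}
Let $f$ be submodular and $g$ supermodular, with $g\le f$ and
$f(\emptyset)=g(\emptyset)=0$. Then some $r\in\mathbb{R}^K$ satisfies
$g(\cJ)\le r(\cJ)\le f(\cJ)$ for all $\cJ\subseteq\cK$.
\end{lemma}
\begin{IEEEproof}
We show by induction on $k$ that there is an $r$ with
\begin{equation}\label{eq:pairs}
g(\cA)-r(\cA)\le f(\cB)-r(\cB)
\end{equation}
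for all pairs $\cA,\cB$ that agree outside $[1:k]$. For $k=0$, take
$r=0$. For $k=K$, the choices $\cB=\emptyset$ and $\cA=\emptyset$ give
the lemma.

Suppose that $r$ works for $k-1$. Put $F=f-r$ and $G=g-r$, and consider
adding a number $t$ to $r_k$. If $\cA,\cB$ also agree at $k$, then $t$
does not affect \eqref{eq:pairs}. The remaining pairs require
\begin{align*}
t&\ge G(\cA)-F(\cB), && k\in\cA\setminus\cB,\\
t&\le F(\cB')-G(\cA'), && k\in\cB'\setminus\cA'.
\end{align*}
Take one pair of each kind. The element $k$ lies in both $\cA\cup\cA'$
and $\cB\cup\cB'$, and in neither $\cA\cap\cA'$ nor $\cB\cap\cB'$. So the
two unions agree outside $[1:k-1]$, as do the two intersections. By
supermodularity, the induction hypothesis and submodularity,
\begin{align*}
G(\cA)+G(\cA')&\le G(\cA\cup\cA')+G(\cA\cap\cA')\\
&\le F(\cB\cup\cB')+F(\cB\cap\cB')\\
&\le F(\cB)+F(\cB').
\end{align*}
Hence no lower bound on $t$ exceeds an upper bound, and we may take $t$
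to be the largest lower bound.
\end{IEEEproof}

\section{Conditional entropy bound}\label{sec:entropy}
Let $(Q,V_\cK,W)$ have a distribution $p$ under which $V_1,\ldots,V_K$
are independent given $Q$. A \emph{random codebook} $\cC$ of sizes
$N_1,\ldots,N_K$ consists of a sequence $Q^n\sim\prod_tp(q(t))$ and
codewords $V_i^n(l_i)\sim\prod_tp(v_i(t)|q(t))$, for $i\in\cK$ and
$l_i\in[1:N_i]$, all independent given $Q^n$. Let the index
$L=(L_1,\ldots,L_K)$ be uniform and independent of $\cC$, and write
$V_i^n=V_i^n(L_i)$ for the sent codewords. Let $W^n$ be the output of the
memoryless channel $p(w|v_\cK,q)$ with input $(V_\cK^n,Q^n)$. Averaged
over the codebook, $(Q^n,V_\cK^n,W^n)$ is i.i.d.\ according to $p$. Put
$N^\cJ=\prod_{j\in\cJ}N_j$.

\begin{lemma}\label{lem:entropy}
Suppose that $\frac1n\log N_i\to\rho_i$ for each $i$, and that
\[
\mu(\cJ)=\rho(\cJ)-I(V_\cJ;W|V_{\cJ^c},Q),\qquad \cJ\subseteq\cK,
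\]
has a unique maximizer $\cD$. Then, as $n\to\infty$,
\[
H(L|W^n,\cC)\le\log N^\cD-nI(V_\cD;W|V_{\cD^c},Q)+o(1).
\]
\end{lemma}
\begin{IEEEproof}
With $p$ extended to sequences as a product, define
\begin{align*}
P(l)&=p(W^n|V_1^n(l_1),\ldots,V_K^n(l_K),Q^n),\\
P_\cJ&=p(W^n|V_{\cJ^c}^n,Q^n).
\end{align*}
Each $P_\cJ$ is positive almost surely, and $P_\emptyset=P(L)$.

Condition on $(L,Q^n,V_\cK^n,W^n)$. The unsent codewords are still
independent, with laws $p(v_i^n|Q^n)$. So if $l$ differs from $L$ exactly
in the coordinates $\cJ$, the conditional mean of $P(l)$ is
\[
\sum_{v_\cJ^n}p(v_\cJ^n|Q^n)\,p(W^n|v_\cJ^n,V_{\cJ^c}^n,Q^n)=P_\cJ,
\]
because $V_\cJ$ and $V_{\cJ^c}$ are independent given $Q$. There are at
most $N^\cJ$ such indices $l$. Writing
$\xi_\cJ=N^\cJ P_\cJ/(N^\cD P_\cD)$, we get for $0<s\le1$
\begin{align*}
H(L|W^n,\cC)&\stackrel{(a)}{=}\E\log\frac{\sum_lP(l)}{P_\emptyset}
\stackrel{(b)}{\le}\E\log\frac{\sum_\cJ N^\cJ P_\cJ}{P_\emptyset}\\
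&\stackrel{(c)}{\le}\E\log\frac{N^\cD P_\cD}{P_\emptyset}
+\frac1s\sum_{\cJ\ne\cD}\E\,\xi_\cJ^s,
\end{align*}
where $(a)$ is Bayes' rule; $(b)$ is Jensen's inequality under the above
conditioning; and $(c)$ uses
$s\log(1+\sum\xi_\cJ)\le\log(1+\sum\xi_\cJ^s)\le\sum\xi_\cJ^s$, with sums
over $\cJ\ne\cD$.

The first term in the last line is
$\log N^\cD-nI(V_\cD;W|V_{\cD^c},Q)$. Since the letters are i.i.d.,
$\frac1n\log\E\,\xi_\cJ^s$ converges to
\[
s[\rho(\cJ)-\rho(\cD)]+\log\E\left[\left(
\frac{p(W|V_{\cJ^c},Q)}{p(W|V_{\cD^c},Q)}\right)^{s}\right].
\]
At $s=0$ this function vanishes and has derivative
$\mu(\cJ)-\mu(\cD)<0$. Thus, for a small fixed $s>0$, we have
$\E\,\xi_\cJ^s\to0$ for every $\cJ\ne\cD$.
\end{IEEEproof}

\section{Achievable rate region}\label{sec:region}
We now prove \cite[Theorem~7]{CKV}, under the criterion \eqref{eq:goal}.
Following the notation of that paper, let
\[
b^+_\cJ=I(V_\cJ;Y|V_{\cJ^c},Q),\qquad b^-_\cJ=I(V_\cJ;Z|Q).
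\]

\begin{theorem}\label{thm:main}
For the memoryless $K$-transmitter MAC with an eavesdropper, fix any
input distribution $p(q)\prod_{i\in\cK}p(v_i|q)p(x_i|v_i)$, all alphabets
being finite. Every non-negative tuple $R$ with
\begin{equation}\label{eq:region}
R(\cJ)\le I(V_\cJ;Y|V_{\cJ^c},Q)-I(V_\cJ;Z|Q)
\end{equation}
for all $\cJ\subseteq\cK$ is achievable.
\end{theorem}
\begin{IEEEproof}
We first construct codes of rate $R$ satisfying \eqref{eq:goal} whenever
there is an $r\in\mathbb{R}^K$ with
\begin{equation}\label{eq:strict}
b^-_\cJ<r(\cJ)<b^+_\cJ-R(\cJ)\quad\text{for all }\cJ\ne\emptyset.
\end{equation}
Note that \eqref{eq:strict} forces $r_i>0$. We then pass from
\eqref{eq:strict} to \eqref{eq:region}.

\emph{Codebook generation:}
Let $N_i=\lceil e^{nr_i}\rceil$. Draw a random codebook $\cC$ of sizes
$\lceil e^{nR_i}\rceil N_i$. Label the codewords of transmitter $i$ as
$V_i^n(m_i,l_i)$, where $m_i$ is a message and $l_i\in[1:N_i]$. The
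codebook, including $Q^n$, is public.

\emph{Encoding:}
Transmitter $i$ draws $L_i$ uniformly and obtains $X_i^n$ by passing
$V_i^n(M_i,L_i)$ through the memoryless channel $p(x_i|v_i)$.

\emph{Decoding:}
The receiver finds a most probable value of $(M_\cK,L)$ given
$(Y^n,\cC)$, and outputs its message part.

\emph{Analysis of the error probability:}
Apply Lemma~\ref{lem:entropy} to the whole codebook, with $W=Y$ and
$\rho=R+r$. By the right inequality in \eqref{eq:strict}, the unique
maximizer is $\cD=\emptyset$. Every distribution $\pi$ satisfies
$1-\max\pi\le-\log\max\pi\le H(\pi)$. Applying this to the receiver's
posterior and averaging gives
\begin{equation}\label{eq:error}
\E\,P_e(\cC)\le H(M_\cK,L|Y^n,\cC)\to0.
\end{equation}

\emph{Analysis of joint secrecy:}
Given $M_\cK=m_\cK$, the sequence $Q^n$ and the codewords
$V_i^n(m_i,\cdot)$ form a random codebook of sizes $N_i$. Its joint law
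with $(L,Z^n)$ does not depend on $m_\cK$. Apply
Lemma~\ref{lem:entropy} to it, with $W=Z$ and $\rho=r$. The chain rule
gives $\mu(\cK)-\mu(\cJ)=r(\cJ^c)-b^-_{\cJ^c}$. By the left inequality in
\eqref{eq:strict}, the unique maximizer is now $\cD=\cK$. Conditioning on
the rest of $\cC$ cannot increase entropy, so
\[
H(L|M_\cK,Z^n,\cC)\le\log N^\cK-nb^-_\cK+o(1).
\]
Equivalently, $I(L;Z^n|M_\cK,\cC)\ge nb^-_\cK-o(1)$. On the other hand,
since $Q^n$ is part of $\cC$ and the channel is memoryless,
\[
I(M_\cK,L;Z^n|\cC)\le H(Z^n|Q^n)-nH(Z|V_\cK,Q)=nb^-_\cK.
\]
Subtracting, we obtain
\begin{equation}\label{eq:leak}
I(M_\cK;Z^n|\cC)\to0.
\end{equation}
For each $n$, fix a codebook for which the sum of the error probability
and the leakage is at most its mean. By \eqref{eq:error} and
\eqref{eq:leak}, these codes satisfy \eqref{eq:goal}.

\emph{Choice of the randomization rates:}
Let $R$ satisfy \eqref{eq:region}, and suppose first that
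$b^+_\cJ>b^-_\cJ$ for all $\cJ\ne\emptyset$. Fix $0<\theta<1$. For small
$\epsilon>0$, the functions
\[
g(\cJ)=b^-_\cJ+\epsilon|\cJ|,\qquad
f(\cJ)=b^+_\cJ-\theta R(\cJ)-\epsilon|\cJ|
\]
satisfy $g\le f$. Both vanish at $\emptyset$, and by Lemma~\ref{lem:b} in
Appendix~\ref{app:b}, $f$ is submodular and $g$ is supermodular.
Lemma~\ref{lem:sandwich} gives an $r$ satisfying \eqref{eq:strict} with
$\theta R$ in place of $R$. Letting $\theta\to1$ shows that $R$ is
achievable.

\emph{The degenerate case:}
Otherwise, take a maximal set $\cT$ with $b^+_\cT=b^-_\cT$. By
\eqref{eq:region}, the transmitters in $\cT$ have rate zero, so we may
assume $\cT\ne\cK$. Run the same scheme for the transmitters in $\cT^c$,
with $Q'=(Q,V_\cT)$ in place of $Q$. Each $i\in\cT$ simply passes its
component $V_i^n$ of the public sequence through $p(x_i|v_i)$. The
remaining $V_i$ are independent given $Q'$, and they see the memoryless
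channel $p(y,z|v_{\cT^c},q')$. This is all that the argument above
requires of the distribution. For $\emptyset\ne\cJ\subseteq\cT^c$, the
chain rule shows that the right side of \eqref{eq:region} becomes
\begin{align*}
b^+_\cJ-(b^-_{\cJ\cup\cT}-b^-_\cT)
&=b^+_\cJ+b^+_\cT-b^-_{\cJ\cup\cT}\\
&\ge b^+_{\cJ\cup\cT}-b^-_{\cJ\cup\cT},
\end{align*}
where the inequality is submodularity. The last quantity is at least
$R(\cJ)\ge0$ by \eqref{eq:region}, and it is nonzero because $\cT$ is
maximal. Hence the previous case applies, and $R$ is achievable.
\end{IEEEproof}

\appendices
\section{Properties of $b^+_\cJ$ and $b^-_\cJ$}\label{app:b}
\begin{lemma}\label{lem:b}
If $V_1,\ldots,V_K$ are independent given $Q$, then $b^+$ is submodular
and $b^-$ is supermodular.
\end{lemma}
\begin{IEEEproof}
For $W\in\{Y,Z\}$, conditional independence gives
\[
h_W(\cJ):=H(W|V_\cJ,Q)=H(W,V_\cJ|Q)-\sum_{j\in\cJ}H(V_j|Q).
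\]
The first term on the right is submodular in $\cJ$, since the required
inequality reads
$I(V_{\cA\setminus\cB};V_{\cB\setminus\cA}|V_{\cA\cap\cB},W,Q)\ge0$.
So $h_W$ is submodular, and so is $\cJ\mapsto h_W(\cJ^c)$. Finally,
$b^+_\cJ=h_Y(\cJ^c)-h_Y(\cK)$ and $b^-_\cJ=h_Z(\emptyset)-h_Z(\cJ)$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Ahlswede}
R.~Ahlswede, ``Multi-way communication channels,'' in \emph{Proc. 2nd
Int. Symp. Inf. Theory}, Tsahkadsor, 1971, pp.~23--52.

\bibitem{Liao}
H.~Liao, ``Multiple access channels,'' Ph.D. dissertation, University of
Hawaii, 1972.

\bibitem{TY}
E.~Tekin and A.~Yener, ``The Gaussian multiple access wire-tap channel,''
\emph{IEEE Trans. Inf. Theory}, vol.~54, no.~12, 2008.

\bibitem{Wyner}
A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.},
vol.~54, no.~8, pp.~1355--1387, 1975.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential
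messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3,
pp.~339--348, 1978.

\bibitem{CKV}
Y.~Chen, O.~O. Koyluoglu, and A.~J.~H. Vinck, ``Joint secrecy over the
$K$-transmitter multiple access channel,'' arXiv:1701.06187, 2017.

\bibitem{CE}
Y.-K. Chia and A.~El Gamal, ``Three-receiver broadcast channels with
common and confidential messages,'' \emph{IEEE Trans. Inf. Theory},
vol.~58, no.~5, 2012.

\bibitem{HC}
M.~Hayashi and Y.~Chen, ``Secrecy and error exponents of $k$-transmitter
multiple access wire-tap channel,'' in \emph{Proc. IEEE Int. Symp. Inf.
Theory}, 2019.

\bibitem{YA}
M.~H. Yassaee and M.~R. Aref, ``Multiple access wiretap channels with
strong secrecy,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2010.

\bibitem{FBS}
M.~Frey, I.~Bjelakovi\'c, and S.~Sta\'nczak, ``The MAC resolvability
region, semantic security and its operational implications,''
arXiv:1710.02342, 2017.

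\bibitem{HBN}
N.~Helal, M.~Bloch, and A.~Nosratinia, ``Cooperative resolvability and
secrecy in the cribbing multiple-access channel,'' arXiv:1811.11649,
2018.

\bibitem{Chou}
R.~A. Chou, ``Private classical communication over quantum
multiple-access channels,'' arXiv:2201.11899, 2022.

\bibitem{XWC}
H.~Xu, K.-K. Wong, and G.~Caire, ``A new achievable region of the
$K$-user MAC wiretap channel with confidential and open messages under
strong secrecy,'' arXiv:2407.02442, 2024. See also arXiv:2209.05403.

\bibitem{Frank}
A.~Frank, ``An algorithm for submodular functions on graphs,''
\emph{Ann. Discrete Math.}, vol.~16, pp.~97--120, 1982.

\bibitem{HK}
J.~Hou and G.~Kramer, ``Informational divergence approximations to
product distributions,'' arXiv:1302.0215, 2013.

\bibitem{YAG}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``A technique for deriving
one-shot achievability results in network information theory,''
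arXiv:1303.0696, 2013.

\bibitem{Hayashi}
M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel
resolvability and identification capacity and their application to the
wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4,
pp.~1562--1575, 2006.

\bibitem{FM}
M.~Feder and N.~Merhav, ``Relations between entropy and error
probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~1,
pp.~259--266, 1994.
\end{thebibliography}

\end{document}
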